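# Prior-Free Differential Privacy for the Current State of a Linear System

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Koufogiannis and Pappas keep the current state of a dynamical system private by adding noise to both its input and its reports. Their guarantee conditions on a state that the mechanism has moved, so it depends on a prior for the initial state. We ask what it takes to obtain the guarantee for every prior. We consider invertible linear dynamics, full-state reports from time zero onward, and arbitrarily correlated additive noise that is independent of the initial state.**

**If the inverse dynamics are not power bounded, for instance if one mode is stable, the task is feasible exactly when the whole plant is controllable. Input noise that is independent of the first report's noise requires full actuation. For the same systems under $\epsilon$-Lipschitz privacy, we prove that in the long run the budget must be split between the report error and the displacement of the state, with at most $\epsilon/2$ for the latter. This gives a sharp trade-off in every dimension, and we identify the plants that attain its quadratic form.**

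## I. Introduction

A vehicle that reports its position may care about where it is now and not about where it was. Koufogiannis and Pappas [1] formalized this need by requiring that, at each time, all reports so far be differentially private with respect to the *current* state. Their mechanisms perturb the state as well as the reports, which replenishes the privacy budget. For a scalar system they keep the mean-squared error at $2/\epsilon^2$ forever, the error of a single Laplace release.

An attraction of differential privacy [2] is that it makes no reference to the adversary's beliefs. This feature is lost once the mechanism moves the data. The law of the old reports given the current state depends on where that state is likely to have come from, and hence on a prior. The scalar analysis in [1] corresponds to the flat improper prior, and we show that its conclusion fails for priors supported on two points. We therefore ask: *can input noise replenish the privacy budget against every prior, and at what cost?*

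Earlier work does not answer this question. Private filtering and control [3], [4] protect a trajectory, an input, or an initial condition that is handed to the mechanism, so the likelihood needs no prior. Bayesian differential privacy for linear systems [5] uses a specified prior. Age-dependent differential privacy [6] does condition on the current data, but for a given stationary process on a finite set. Our requirement is an instance of Pufferfish privacy [7], whose mechanisms for time series [8] perturb the output and leave the data unchanged. For such mechanisms, arbitrary priors on correlated data are known to conflict with utility [7], [9]. Here the correlation between past and present is itself a design variable.

We give two main results, for noise that is independent of the initial state. The first characterizes feasibility. If $A^{-1}$ is not power bounded, every mode must be controllable, including modes that would need no input noise by themselves. If such a plant is underactuated, the first report must also be correlated with inputs that have not yet been applied. The second result is a sharp asymptotic trade-off, under Lipschitz privacy, between misreporting the state and moving it. For stable scalar plants it gives the exact minimum of the prior-free version of the two-term cost posed in [1], whose scalar solution leaves the input unpenalized. We also show that allowing $\delta>0$ does not make Gaussian input noise of bounded power usable on a stable plant.

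Two of our tools come from the static theory. The decomposition of multivariate Laplace noise into independent parts is from [10]. Rearrangement has been used to identify optimal noise for a single release [11], [12], and we apply it to one-sided, direction-dependent constraints. The cross-ratio inequality that produces these constraints resembles the bounded-range property of [13].

Section II states the problems. Subsection III-A treats feasibility, Subsection III-B treats the optimal trade-off, and Section IV lists limitations and open questions. The proofs are in the Appendix.

## II. Problem Formulation

Subsection II-A describes the mechanisms, Subsection II-B makes the role of the prior explicit, and Subsection II-C poses the design problems.

### A. System and Mechanisms

Consider
$$x_{t+1}=Ax_t+BW_t,\qquad \hat y_t=x_t+V_t,\qquad t\ge 0, \tag{1}$$
where $x_t\in\mathbb R^n$, $W_t\in\mathbb R^m$, and $A$ is invertible. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. At time $t$ the adversary knows $Y_t=(\hat y_0,\dots,\hat y_t)$.

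As in Problems 2 and 3 of [1], the designer chooses the noise processes. A *mechanism* is any joint law of $(W_t,V_t)_{t\ge0}$, sampled independently of $x_0$. The *displacement*
$$Z_t=x_t-A^tx_0$$
is the deviation from the nominal trajectory, and it depends on the input noise only. Feedback from $Z_t$ or from earlier noise is allowed. Feedback from $x_0$ is excluded, since it could drive every state to the origin and leave nothing to protect.

A mechanism is *mean-square bounded* if $\sup_t\mathbb E(|W_t|^2+|V_t|^2+|Z_t|^2)<\infty$. It is *decoupled* if the sequence $(W_t)_{t\ge0}$ is independent of $V_0$. This holds whenever each input is drawn independently of all earlier noise, as in [1].

We call $A$ *compressive* if $\sup_{t\ge0}\|A^{-t}\|=\infty$. By the Jordan form, this means that $A$ has an eigenvalue in the open unit disc or a nontrivial Jordan block on the unit circle. In that case $\|A^{-t}\|\to\infty$.

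### B. Differential Privacy under a Prior

We condition on sets, so that the definition also covers singular laws. Let $\rho(E,F)=\sup\{|x-x'|:x\in E,\ x'\in F\}$. Throughout, $\epsilon>0$ and $0\le\delta<1$.

**Definition 1.** *Let $x_0\sim\pi$. Consider all times $t$, all Borel sets $S$, and all bounded Borel sets $E,F$ that each contain $x_t$ with positive probability. A mechanism is $(\epsilon,\delta)$-private under $\pi$ if*
$$\mathbb P(Y_t\in S\mid x_t\in E)\le e^\epsilon\,\mathbb P(Y_t\in S\mid x_t\in F)+\delta \tag{2}$$
*whenever $\rho(E,F)\le1$. It is $\epsilon$-Lipschitz private under $\pi$ if, without that restriction,*
$$\mathbb P(Y_t\in S\mid x_t\in E)\le e^{\epsilon\rho(E,F)}\,\mathbb P(Y_t\in S\mid x_t\in F). \tag{3}$$
*Either guarantee is prior-free if it holds under every probability measure $\pi$.*

Lipschitz, or metric, privacy [14] implies $(\epsilon,0)$-privacy. It is the form used in the proof of [1, Theorem 5]. By Bayes' rule, its prior-free version says that the reports change no adversary's odds between two current states at distance $d$ by more than a factor $e^{\epsilon d}$.

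Let $\mathrm{Lap}_\gamma$ be the law with density proportional to $e^{-\gamma|x|}$, the Euclidean $K$-norm law [15]. In $\mathbb R^n$ its norm is distributed as $\Gamma/\gamma$, where $\Gamma$ is Gamma with shape $n$ and scale $1$, so that $\mathbb E\Gamma^2=n(n+1)$. For a single Lipschitz-private release, $\mathrm{Lap}_\epsilon$ noise minimizes the mean-squared error [16].

### C. Prior-Free Private State

The induction in [1, Theorem 5] conditions on $x_{t+1}$ while integrating $W_t$ against its unconditional law. This is the calculation for a flat prior. Other priors can give a very different answer.

**Example 2.** Take $A=a\in(0,1)$, $B=1$, and a constant privacy level. With the clock started at zero, the mechanism of [1, Theorem 5] draws $V_0\sim\mathrm{Lap}_\epsilon$. Its inputs are independent, equal to $0$ with probability $a^2$ and $\mathrm{Lap}_\epsilon$ otherwise, and $V_{t+1}=aV_t-W_t$.

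Let $x_0$ be uniform on $\{0,a^{-t}\}$. The law of $Z_t$ has exactly one atom, at zero. Hence the events $x_t=0$ and $x_t=1$ have positive probability, and each determines $x_0$ almost surely. Under them, the event $\hat y_0<a^{-t}/2$ has probabilities
$$1-\tfrac12e^{-\epsilon a^{-t}/2}\qquad\text{and}\qquad\tfrac12e^{-\epsilon a^{-t}/2}.$$
These tend to $1$ and $0$. They are the same probabilities that we would get with no input noise.

**Problem 1.** *For which pairs $(A,B)$ does a prior-free private mechanism exist?*

**Problem 2.** *Under prior-free $\epsilon$-Lipschitz privacy, how small can the report error $V_t$ and the displacement $Z_t$ be in the long run?*

## III. Linear Systems with Prior-Free Private State

### A. Feasibility under $(\epsilon,\delta)$-Differential Privacy

The answer to Problem 1 does not depend on the privacy parameters.

**Theorem 3.** *For system (1), the following are equivalent.*

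- *(a) A prior-free $(\epsilon,\delta)$-private mechanism exists.*
- *(b) A mean-square bounded, prior-free $\epsilon$-Lipschitz private mechanism exists.*
- *(c) $A$ is not compressive, or $(A,B)$ is controllable.*

*Moreover, a decoupled prior-free $(\epsilon,\delta)$-private mechanism exists if and only if $A$ is not compressive or $\operatorname{rank}B=n$.*

The impossibility statements assume no bound on the noise. For $A=\operatorname{diag}(1/2,2)$ and $B=(1,0)^T$, each coordinate can be protected as a separate system, but the pair cannot. A prior can tie the second coordinate to the initial value of the first, which has already leaked.

A double integrator with one input is compressive and controllable. It can therefore be protected, but not by a decoupled mechanism. Our construction proceeds as follows.

- The first $n$ inputs are sampled in advance, which fixes $x_n$.
- The sensor makes one noisy copy of $x_n$. Before time $n$, it reports this copy run backward through the noiseless dynamics.
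- From time $n$ on, feedback keeps the displacement from shrinking or growing.

One might hope that $\delta>0$ permits Gaussian noise, as it does for fixed data. The next result shows that the displacement must asymptotically satisfy a *pure* privacy constraint.

**Proposition 4.** *Let $A$ be compressive and let the mechanism be prior-free $(\epsilon,\delta)$-private. If $Z_t$ converges in law to $Z$ along a sequence $t\to\infty$, then*
$$\mathbb P(Z\in E)\le L\,\mathbb P(Z\in E+v),\qquad L=\Big(\frac{e^\epsilon+\delta}{1-\delta}\Big)^2,$$
*for every Borel set $E$ and every $|v|<1$.*

No Gaussian or compactly supported law satisfies this inequality. When all eigenvalues of $A$ are stable, this rules out every jointly Gaussian input process with uniformly bounded second moments, and every saturating actuator.

### B. Optimal Trade-off under $\epsilon$-Lipschitz Privacy

Write $X\succeq X'$ if $\mathbb P(X>s)\ge\mathbb P(X'>s)$ for all $s$. For $q,r>0$, define
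$$\Phi(q,r)=\begin{cases}(q^{1/3}+r^{1/3})^3,&r\le q,\\ 4(q+r),&r\ge q.\end{cases}$$

**Theorem 5.** *Let $A$ be compressive, and consider prior-free $\epsilon$-Lipschitz private mechanisms for (1).*

*(i) If $(Z_t,V_t)$ converges in law to $(Z,V)$ along a sequence $t\to\infty$, then for some $\beta\in(0,\epsilon/2]$,*
$$|Z|\succeq\frac{\Gamma}{\beta}\qquad\text{and}\qquad|V|\succeq\frac{\Gamma}{\epsilon-\beta}. \tag{4}$$

*(ii) Suppose that $(A,B)$ is controllable and that $A+BK$ is orthogonal for some $K$. For every $\beta\in(0,\epsilon/2]$, there is such a mechanism that is mean-square bounded and satisfies*
$$Z_t\sim\mathrm{Lap}_\beta,\qquad V_t\sim\mathrm{Lap}_{\epsilon-\beta},\qquad W_t=KZ_t\qquad(t\ge3n).$$

*(iii) For all $q,r>0$, every such mechanism satisfies*
$$\liminf_{t\to\infty}\mathbb E\big(q|V_t|^2+r|Z_t|^2\big)\ge\frac{n(n+1)}{\epsilon^2}\,\Phi(q,r). \tag{5}$$
*There is one whose cost converges to the right side if and only if $(A,B)$ satisfies the hypotheses of (ii).*

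The hypotheses of (ii) hold for every fully actuated plant. They also hold for every single-input plant in controllable canonical form, where $A+BK$ can be made a cyclic permutation. For these plants, (4) describes the optimal trade-off for all increasing losses of $|Z|$ and $|V|$ at once. In second moments it gives
$$\sqrt{\frac{n(n+1)}{\mathbb E|V|^2}}+\sqrt{\frac{n(n+1)}{\mathbb E|Z|^2}}\le\epsilon,\qquad \mathbb E|Z|^2\ge\frac{4n(n+1)}{\epsilon^2}.$$
In particular, the single-release error can be approached only by letting the displacement diverge.

To see why the budget splits, take an adversary who is nearly sure of the wrong nominal trajectory. Before the reports, her log-density for $x_t$ has slope up to $\beta$, set by the displacement. The reports correct her mistake and leave a log-density with slope up to $\alpha$, set by their accuracy. The two slopes can point in opposite directions, so her log-odds can change at rate $\alpha+\beta$.

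The next result charges for input energy, as Problem 1 of [1] does. It includes all stable scalar plants with a nonzero pole.

**Corollary 6.** *Let $A=aU$, with $U$ orthogonal and $0<a<1$, and let $B=I$. For $q,r>0$, the minimum of*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(q|V_t|^2+r|W_t|^2\big)$$
*over prior-free $\epsilon$-Lipschitz private mechanisms is $n(n+1)\,\Phi\big(q,r(1-a)^2\big)/\epsilon^2$.*

The endpoint $\beta=\epsilon/2$ suggests a repair of Example 2. Run that mechanism at level $\epsilon/2$, but in the first step take an independent $W_0\sim\mathrm{Lap}_{\epsilon/2}$ and set $V_1=-W_0$. Then $Z_t=-V_t\sim\mathrm{Lap}_{\epsilon/2}$ for $t\ge1$. Lemma 7 below, with $N=V_0$, shows that the result is prior-free $\epsilon$-Lipschitz private. The repair multiplies the mean-squared error by four.

The lower bounds do not rely on priors with atoms. If all eigenvalues of $A$ are stable, Proposition 4 and bounds (4) and (5) hold even when privacy is required only for mixtures of two translates of one fixed law. That law may be an arbitrarily wide Gaussian.

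## IV. Discussion and Future Work

Input noise can replenish the privacy budget against every prior. For a compressive plant, this requires controllability, and under Lipschitz privacy it requires part of the budget to be spent on the displacement. As the model of [1] permits, our mechanisms protect only the present, and they may eventually reveal $x_0$ exactly.

Several questions remain. Our lower bounds use initial states that are arbitrarily far apart, so a known bound on $x_0$ leads to a different problem. For controllable plants that feedback cannot make orthogonal, such as the double integrator with $B=(0,1)^T$, we show that (5) is not attained but do not find the optimum. We also leave open the sharp constants under (2), singular dynamics, and noise that depends on the initial state.

## Appendix

Call a function $f\ge0$ *$\gamma$-smooth* if $f(x)\le e^{\gamma|x-x'|}f(x')$ for all $x,x'$. This property is preserved by translations and mixtures, and hence by adding an independent random vector. Smoothness constants add under products and quotients.

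If $X$ has a $\gamma$-smooth density $f$ and $C$ is a surjective matrix with pseudoinverse $C^+$, then $CX$ has a $\gamma\|C^+\|$-smooth density. Indeed, that density is proportional to $z\mapsto\int_{\ker C}f(C^+z+w)\,dw$.

**Lemma 7.** *Each of the following conditions implies (3) at time $t$, whatever the prior.*

- *(a) $Y_t$ is a function of a random vector whose conditional density given $x_t=x$ is $\epsilon$-smooth in $x$.*
- *(b) $Y_t$ is a function of $(x_0,N)$, where $(N,Z_t)$ is independent of $x_0$. The density $g$ of $Z_t$ is $\beta$-smooth, its conditional density $g(\cdot\mid N)$ is $\alpha$-smooth, and $\alpha+\beta\le\epsilon$.*

*Proof.* It suffices to find an $\epsilon$-smooth version of $x\mapsto\mathbb P(Y_t\in S\mid x_t=x)$, since the probabilities in (3) are weighted averages of it over $E$ and $F$. In case (a), integrate the conditional density. In case (b), take
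$$\frac{\mathbb E\big[\mathbf 1_{\{Y_t\in S\}}\,g(x-A^tx_0\mid N)\big]}{\mathbb E\,g(x-A^tx_0)}.$$
The numerator is $\alpha$-smooth, and the denominator is positive and $\beta$-smooth. □

**Proof of Theorem 3.** Clearly (b) implies (a).

*Step 1: (b) holds if $A$ is not compressive.* Let $P_c$ and $P_u$ be the spectral projections for the eigenvalues on and outside the unit circle. Then $P_c+P_u=I$, the matrices $A^tP_c$ are bounded, and $\sum_{k\ge0}\|A^{-k}P_u\|<\infty$.

Take $W_t=0$ and $V_t=A^tP_cN+P_uN_t$, with $N,N_0,N_1,\dots$ independent and $\mathrm{Lap}_\eta$. Then $Y_t$ is a function of the vectors
$$A^{-t}x_t+N,\qquad A^{s-t}P_ux_t+N_s\quad(0\le s\le t).$$
Their joint conditional density is smooth in $x_t$ with constant at most $\eta\big(\sup_k\|A^{-k}\|+\sum_k\|A^{-k}P_u\|\big)$. For small $\eta$, Lemma 7(a) applies. The mechanism is mean-square bounded and decoupled.

*Step 2: (b) holds if $(A,B)$ is controllable.* Choose $K$ so that $U=A+BK$ is invertible and $c=\sup_{k\in\mathbb Z}\|U^k\|<\infty$. For instance, place the poles at the $n$th roots of unity, so that $U^n=I$.

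Let $W_0,\dots,W_{n-1}\in\mathbb R^m$ and $N'\in\mathbb R^n$ be independent and $\mathrm{Lap}_\eta$. Set $W_t=KZ_t$ for $t\ge n$. Put $N=Z_n+N'$ and publish
$$\hat y_t=\begin{cases}A^tx_0+A^{t-n}N,&t<n,\\ A^tx_0,&t\ge n.\end{cases}$$
The errors $V_t=\hat y_t-x_t$ do not involve $x_0$, and the mechanism is mean-square bounded.

For $t<n$, the earlier reports are $\hat y_s=A^{s-t}\hat y_t$, and
$$\hat y_t=x_t+A^{t-n}\Big(N'+\sum_{j=t}^{n-1}A^{n-1-j}BW_j\Big).$$
The last term is independent of $x_t$ and has an $\eta\|A^{n-t}\|$-smooth density. Lemma 7(a) applies for small $\eta$.

For $t\ge n$, the transcript is a function of $(x_0,N)$. Let $C=[A^{n-1}B\ \cdots\ B]$ and $\kappa=\sqrt n\,\|C^+\|$. The density $g$ of $Z_n$ is $\kappa\eta$-smooth. Its conditional density given $N$ is proportional to $g(z)e^{-\eta|N-z|}$, so it is $(\kappa+1)\eta$-smooth. Since $Z_t=U^{t-n}Z_n$, Lemma 7(b) applies once $c(2\kappa+1)\eta\le\epsilon$.

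*Step 3: (a) implies (c).* Suppose that $A$ is compressive and that the reachable subspace $\mathcal R$ is proper. Since $\delta<1$, there is $b>0$ with
$$\mathbb P(|V_0|<b)>e^\epsilon\,\mathbb P(|V_0|\ge b)+\delta. \tag{6}$$
Choose $t$ with $\|A^{-t}\|>4b$. The set $\{d:|d|<1/2,\ |A^{-t}d|>2b\}$ is open and nonempty, so it contains some $d\notin\mathcal R$. Let $x_0$ be uniform on $\{0,A^{-t}d\}$.

Partition $\mathcal R$ into countably many Borel sets $E$ of diameter at most $1/2$. Since $Z_t\in\mathcal R$,
$$\{x_t\in E\}=\{x_0=0,\ Z_t\in E\},\qquad\{x_t\in E+d\}=\{x_0=A^{-t}d,\ Z_t\in E\}.$$
For each $E$ with $\mathbb P(Z_t\in E)>0$, apply (2) to $F=E+d$ and the event $|\hat y_0|<b$. This gives
$$\mathbb P(|V_0|<b\mid Z_t\in E)\le e^\epsilon\,\mathbb P(|V_0|\ge b\mid Z_t\in E)+\delta.$$
Averaging over $E$ contradicts (6).

*Step 4: decoupled mechanisms.* Step 1 covers noncompressive $A$. If $\operatorname{rank}B=n$, draw $V_0\sim\mathrm{Lap}_\epsilon$ and $\zeta\sim\mathrm{Lap}_{\epsilon/2}$ independently. For $t\ge1$, hold $Z_t=\zeta$ and publish $A^tx_0$. Lemma 7(a) covers time zero, and Lemma 7(b) with $N=V_0$ covers later times.

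Conversely, let $A$ be compressive, let $\operatorname{rank}B<n$, and suppose that a decoupled private mechanism exists. Choose $b$ as in (6), and let $\Sigma_t$ be the support of $Z_t$. We claim that
$$z\in\Sigma_t,\quad\operatorname{dist}(p,\Sigma_t)=\tfrac12\quad\Longrightarrow\quad|A^{-t}(z-p)|\le2b. \tag{7}$$

If not, put $\theta=A^{-t}(z-p)$, and give prior mass $\lambda$ to $0$ and $1-\lambda$ to $\theta$. Let $E$ and $F$ be the open balls about $z$ of radii $1/8$ and $3/4$. Given $x_0=0$, the set $E$ has positive probability. Given $x_0=\theta$, the support of $x_t$ is at distance $1/2$ from $z$, so $E$ has probability zero and $F$ has positive probability. As $V_0$ is independent of $(x_0,x_t)$,
$$\mathbb P(|\hat y_0|<b\mid x_t\in E)=\mathbb P(|V_0|<b),\qquad\lim_{\lambda\to0}\mathbb P(|\hat y_0|<b\mid x_t\in F)\le\mathbb P(|V_0|\ge b).$$
Thus (2) contradicts (6), and (7) is proved.

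Now $\Sigma_0=\{0\}$. If $\Sigma_t$ is bounded, then $\Sigma_{t+1}\subseteq A\Sigma_t+\operatorname{range}B$ lies between two parallel hyperplanes. Some point $p$ is therefore at distance $1/2$ from $\Sigma_{t+1}$, and (7) shows that $\Sigma_{t+1}$ is bounded. By induction, every $\Sigma_t$ is bounded.

It follows that every ray from a point $z\in\Sigma_t$ contains a point $p$ at distance $1/2$ from $\Sigma_t$. Since $|z-p|\ge1/2$, (7) gives $\|A^{-t}\|\le4b$ for all $t$, a contradiction. □

The remaining lower bounds rest on one limiting argument. For each $\eta>0$, fix a continuous probability density $k_\eta$ supported in the ball of radius $\eta$ about the origin.

**Lemma 8.** *Let $A$ be compressive, and let $(Z_t,Z_t+V_t)\to(Z,M)$ in law along a sequence $t\to\infty$. For continuous $\psi:\mathbb R^n\to[0,1]$, put*
$$G_\psi^\eta(z)=\mathbb E[\psi(M)\,k_\eta(Z-z)],\qquad G^\eta=G_1^\eta.$$
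*For all $z,z',v$ and $\lambda>0$ for which both denominators are positive,*
$$\frac{\lambda G^\eta_\psi(z)}{\lambda G^\eta(z)+G^\eta(z')}\le c\,\frac{\lambda G^\eta_\psi(z+v)}{\lambda G^\eta(z+v)+G^\eta(z'+v)}+\delta \tag{8}$$
*holds in each of the following cases:*

- *the mechanism is prior-free $(\epsilon,\delta)$-private, $c=e^\epsilon$, and $|v|+2\eta\le1$;*
- *the mechanism is prior-free $\epsilon$-Lipschitz private, $c=e^{\epsilon(|v|+2\eta)}$, and $\delta=0$.*

*For $\psi\equiv1$, only the convergence of $Z_t$ is needed.*

*Proof.* Let $f_0=k_\eta(\cdot-z)$ and $f_1=k_\eta(\cdot-z-v)$, and let $\varphi$ be a measurable $[0,1]$-valued function of $Y_t$. Clear denominators in (2) or (3). The resulting inequality also holds when $E$ or $F$ has probability zero. Integrating it over the level sets of $\varphi$, $f_0$ and $f_1$ gives
$$\mathbb E[\varphi f_0(x_t)]\,\mathbb Ef_1(x_t)\le c\,\mathbb E[\varphi f_1(x_t)]\,\mathbb Ef_0(x_t)+\delta\,\mathbb Ef_0(x_t)\,\mathbb Ef_1(x_t).$$

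Choose a unit vector $e_t$ with $|A^{-t}e_t|=\|A^{-t}\|$. Let $\theta_t$ be the longer of the two vectors
$$A^{-t}\big(z-z'\pm\|A^{-t}\|^{-1/2}e_t\big).$$
Then $|\theta_t|\ge\|A^{-t}\|^{1/2}\to\infty$ and $A^t\theta_t\to z-z'$. At time $t$, use the prior with odds $\lambda:1$ on $0$ and $\theta_t$, and take
$$\varphi=\mathbf 1\{|\hat y_0|<|\theta_t|/2\}\,\psi(\hat y_t).$$

The event $|V_0|\ge|\theta_t|/2$ has vanishing probability. Outside it, $\varphi=\psi(Z_t+V_t)$ if $x_0=0$, and $\varphi=0$ otherwise. Hence
$$(1+\lambda)\,\mathbb E[\varphi f_0(x_t)]\to\lambda G_\psi^\eta(z),\qquad(1+\lambda)\,\mathbb Ef_0(x_t)\to\lambda G^\eta(z)+G^\eta(z').$$
The same limits hold for $f_1$ with $z$ and $z'$ shifted by $v$. This gives (8). □

If $A^t\to0$, we may add to $x_0$ an independent vector $\xi$ with any fixed law. The exceptional event becomes $|V_0+\xi|\ge|\theta_t|/2$, and $A^t\xi\to0$, so the limits are unchanged. The proofs of Proposition 4, (4) and (5) use privacy only through (8), which justifies the last paragraph of Section III.

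**Proof of Proposition 4.** Let $|v|+2\eta\le1$ and write $G=G^\eta$. We claim that
$$G(z)\,G(z'+v)\le L\,G(z+v)\,G(z').$$
Otherwise $G(z)$ and $G(z'+v)$ are positive, and some $\lambda>0$ satisfies
$$\lambda G(z)>\sqrt L\,G(z'),\qquad\sqrt L\,\lambda G(z+v)<G(z'+v).$$
Then (8) with $\psi\equiv1$ gives $\sqrt L<e^\epsilon+\delta(1+\sqrt L)$, contrary to the definition of $L$.

Integrating the claim over $z'$ yields $G(z)\le L\,G(z+v)$. As $\eta\to0$, the law with density $G^\eta$ converges weakly to that of $Z$. Testing against nonnegative continuous functions of compact support gives the stated inequality of measures. □

**Lemma 9.** *Let $h:\mathbb R^n\to\mathbb R$ be convex and positively homogeneous, with mean $\gamma$ over the unit sphere. Suppose that $X$ has a continuous density $f$ with*
$$f(x+v)\ge e^{-h(v)}f(x)\qquad\text{for all }x,v.$$
*Then $\gamma>0$ and $|X|\succeq\Gamma/\gamma$. If also $\mathbb E|X|^2=n(n+1)/\gamma^2$, then $X\sim\mathrm{Lap}_\gamma$.*

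*Proof.* If $h(v)\le0$ for some $v\ne0$, then $f$ is nondecreasing in the direction $v$, which is impossible for a probability density. So $\gamma>0$, and $D=\{h\le1\}$ is a convex body. Let $\omega_n$ be the volume of the unit ball and $\sigma$ the uniform probability on the sphere. Define $\gamma'$ by
$$(\gamma')^{-n}=\frac{\operatorname{vol}D}{\omega_n}=\int h^{-n}\,d\sigma.$$
Jensen's inequality gives $\gamma'\le\gamma$, with equality only if $h(v)=\gamma|v|$ for all $v$.

Let $R(\lambda)$ be the radius of a ball with the same volume as $\{f>\lambda\}$. By hypothesis, $\{f>\lambda\}+sD\subseteq\{f>\lambda e^{-s}\}$ for $s>0$. The Brunn–Minkowski inequality [17] states that $\operatorname{vol}^{1/n}$ is superadditive under sums of nonempty sets. Therefore
$$R(\lambda e^{-s})\ge R(\lambda)+s/\gamma'\qquad\text{whenever }R(\lambda)>0.$$

The symmetric decreasing rearrangement of $f$ has radial profile $f^*(\tau)=\sup\{\lambda:R(\lambda)>\tau\}$. The last display gives $f^*(\tau+s/\gamma')\ge e^{-s}f^*(\tau)$, so $e^{\gamma'\tau}f^*(\tau)$ is nondecreasing. Let $X^*$ have density $f^*(|x|)$. Then $|X^*|$ has a nondecreasing likelihood ratio with respect to $\Gamma/\gamma'$, and so dominates it. Rearrangement can only increase the mass of a centered ball. Hence
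$$|X|\succeq|X^*|\succeq\Gamma/\gamma'\succeq\Gamma/\gamma.$$

Equality of second moments forces $\gamma'=\gamma$, and thus $h(v)=\gamma|v|$. For each unit vector $e$, the function $\tau\mapsto e^{\gamma\tau}f(\tau e)$ is then nondecreasing. Given the direction $e$ of $X$, the second moment of $|X|$ exceeds $n(n+1)/\gamma^2$ unless this function is constant. It is therefore constant for almost every $e$, and by continuity the constant is $f(0)$. □

**Proof of Theorem 5(i).** Put $M=Z+V$.

*Step 1: a cross-ratio inequality.* Clear denominators in (8), divide by $\lambda$, and let $\lambda\to0$. We obtain
$$G_\psi^\eta(z)\,G^\eta(z'+v)\le e^{\epsilon(|v|+2\eta)}\,G_\psi^\eta(z+v)\,G^\eta(z'). \tag{9}$$
If a denominator in (8) vanishes, so does the left side of (9). Thus (9) always holds. Integrating over $z'$ gives
$$G_\psi^\eta(z)\le e^{\epsilon(|v|+2\eta)}\,G_\psi^\eta(z+v). \tag{10}$$

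Fix $s>0$. By (10), applied in both directions, $G^\eta_\psi(z)$ is within a factor $e^{\epsilon(s+2\eta)}$ of $\int G_\psi^\eta(z+v)k_s(v)\,dv$. This integral is at most $\max k_s$, and it tends to $G_\psi^s(z)$ as $\eta\to0$. The upper and lower limits of $G^\eta_\psi(z)$ are therefore within a factor $e^{2\epsilon s}$ of each other, for every $s$.

Hence $G_\psi^\eta$ converges pointwise and boundedly to a function $g_\psi$. This function is a density of the measure $E\mapsto\mathbb E[\psi(M)\mathbf 1_E(Z)]$. It is $\epsilon$-smooth by (10), so it is positive everywhere if $\mathbb E\psi(M)>0$. For such $\psi$, let $u_\psi=-\log g_\psi$. Then $u_\psi$ is $\epsilon$-Lipschitz, and (9) becomes
$$\big[u_\psi(z+v)-u_\psi(z)\big]-\big[u_1(z'+v)-u_1(z')\big]\le\epsilon|v|. \tag{11}$$

*Step 2: splitting the budget.* With suprema taken over points of differentiability, define
$$h_Z(v)=\sup_{z'}\langle\nabla u_1(z'),v\rangle,\qquad h_V(v)=\sup_{\psi,z}\langle\nabla u_\psi(z),v\rangle.$$
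Both functions are finite, convex and positively homogeneous. Since $\psi\equiv1$ is allowed, $h_Z\le h_V$. Since $z$ and $z'$ vary independently in (11),
$$h_V(v)+h_Z(-v)\le\epsilon|v|.$$
Let $\alpha$ and $\beta$ be the spherical means of $h_V$ and $h_Z$. Then $\beta\le\alpha$ and $\alpha+\beta\le\epsilon$, so $\beta\le\epsilon/2$.

*Step 3: the two marginals.* A Lipschitz function is differentiable almost everywhere. Integrating along almost every line parallel to $v$, and then using continuity, we get
$$g_1(z+v)\ge e^{-h_Z(v)}g_1(z),\qquad g_\psi(z+v)\ge e^{-h_V(v)}g_\psi(z).$$
By the first inequality and Lemma 9, $\beta>0$ and $|Z|\succeq\Gamma/\beta$.

The second inequality holds for all continuous $\psi$ with values in $[0,1]$, trivially so if $\mathbb E\psi(M)=0$. It shows that
$$\operatorname{law}(Z-v,M)\ge e^{-h_V(v)}\operatorname{law}(Z,M)$$
on measurable rectangles, and hence on all Borel sets by the monotone class theorem. Applying the map $(z,m)\mapsto z-m$ gives
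$$\operatorname{law}(-V-v)\ge e^{-h_V(v)}\operatorname{law}(-V).$$
The continuous density $x\mapsto\mathbb Ek_\eta(-V-x)$ therefore satisfies the hypothesis of Lemma 9 with $h=h_V$. Letting $\eta\to0$, we conclude that $|V|\succeq\Gamma/\alpha\succeq\Gamma/(\epsilon-\beta)$. □

**Proof of Theorem 5(ii).** Let $\alpha=\epsilon-\beta\ge\beta$. There are independent square-integrable vectors $M$ and $H$ with $H\sim\mathrm{Lap}_\alpha$ and $M+H\sim\mathrm{Lap}_\beta$ [10]. To verify this, recall that $\mathrm{Lap}_\gamma$ has characteristic function $(1+|\omega|^2/\gamma^2)^{-(n+1)/2}$. The quotient of these functions for $\beta$ and $\alpha$ is
$$\exp\Big(-\frac{n+1}2\int_0^\infty\big(1-e^{-s|\omega|^2}\big)\,\frac{e^{-\beta^2s}-e^{-\alpha^2s}}s\,ds\Big),$$
which is the characteristic function of a compound Poisson vector.

Let $U=A+BK$ be orthogonal. We superpose two independent input sequences, so that $Z_t=Z_t^{(1)}+Z_t^{(2)}$.

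- Up to time $2n$, the displacement $Z^{(1)}$ follows Step 2 of the proof of Theorem 3, with this $U$. It is then steered to $Z^{(1)}_{3n}=0$ by inputs linear in $Z^{(1)}_{2n}$, and receives no further input.
- The displacement $Z^{(2)}$ is zero up to time $n$. It is steered to $Z^{(2)}_{2n}=M+H$ by inputs linear in $M+H$. Afterwards its input is $KZ_t^{(2)}$.

Before time $2n$, publish the reports of that Step 2. From time $2n$ on, publish
$$\hat y_t=A^tx_0+U^{t-2n}M.$$

For $t<n$, the earlier privacy argument is unchanged. For $n\le t<2n$, adding the independent vector $Z_t^{(2)}$ preserves both smoothness bounds used there.

For $t\ge2n$, apply Lemma 7(b) with $N=(W_0,\dots,W_{n-1},N',M)$. Given $N$, the displacement is a translate of $U^{t-2n}H\sim\mathrm{Lap}_\alpha$. Unconditionally, it is a $\mathrm{Lap}_\beta$ vector plus an independent vector. The two densities are $\alpha$-smooth and $\beta$-smooth, as required.

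Finally, for $t\ge3n$ we have $Z_t=U^{t-2n}(M+H)$, $V_t=-U^{t-2n}H$ and $W_t=KZ_t$. These have the stated laws, and the mechanism is mean-square bounded. □

**Proof of Theorem 5(iii).** The strictly convex function $q/(\epsilon-\beta)^2+r/\beta^2$ has minimum $\Phi(q,r)/\epsilon^2$ on $(0,\epsilon/2]$. Its unique minimizer is
$$\beta^*=\epsilon\,\min\Big\{\frac12,\ \frac{r^{1/3}}{q^{1/3}+r^{1/3}}\Big\}.$$
If the lower limit in (5) is finite, then $(Z_t,V_t)$ is tight along a sequence that realizes it. Pass to a weak limit. Part (i) and the lower semicontinuity of second moments give (5). Under the hypotheses of (ii), the choice $\beta=\beta^*$ attains the bound.

Conversely, suppose that the cost converges to the bound. By Theorem 3, $(A,B)$ is controllable. Every sequence $t\to\infty$ has a subsequence along which $(Z_t,V_t)\to(Z,V)$ in law, and all the inequalities just used must then be equalities. In particular, the spherical mean of $h_Z$ is $\beta^*$, and
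$$\mathbb E|Z_t|^2\to\mathbb E|Z|^2=n(n+1)/(\beta^*)^2.$$
Lemma 9 gives $Z\sim\mathrm{Lap}_{\beta^*}$, and the convergence of second moments makes $|Z_t|^2$ uniformly integrable along the subsequence. Since the original sequence was arbitrary,
$$\mathbb E\,Z_tZ_t^T\to(n+1)(\beta^*)^{-2}I\qquad\text{as }t\to\infty.$$

For $w\in\ker B^T$ we have $w^TZ_{t+1}=w^TAZ_t$. Taking second moments and limits gives $|A^Tw|=|w|$. The restriction of $A^T$ to $\ker B^T$ is thus an isometry, and it extends to an orthogonal matrix $U^T$. Then $w^T(U-A)=0$ for all $w\in\ker B^T$, so $U-A=BK$ for some $K$. □

**Proof of Corollary 6.** We have $Z_0=0$ and $|Z_{t+1}|\le a|Z_t|+|W_t|$. The triangle inequality in $\ell^2$ gives
$$\sum_{t<T}|W_t|^2\ge(1-a)^2\sum_{t<T}|Z_t|^2.$$
The lower bound follows by averaging (5) with weights $q$ and $r(1-a)^2$. For the upper bound, use Theorem 5(ii) with $K=(1-a)U$ and the minimizer $\beta^*$ for these weights. Then $|W_t|=(1-a)|Z_t|$ for $t\ge3n$, and the earlier steps do not affect the long-run average. □
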